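# The limits of information efficient preference elicitation: Short certificates for optimal acts and the cost of finding them

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen, Blocher, Augustin & Schollmeyer (2022) elicit preference systems by presenting pairs of consequences and recording consideration times or labels of preference strength. They ask that no more questions be posed than the decision needs. We study how far this demand can be met when times and labels carry only ordinal information. The decision maker has complete and consistent preferences on $n$ consequences, whose strict ranking is known. Our benchmark is the smallest *certificate*, i.e. the smallest set of pairs whose order of strength proves an act strictly optimal.

First, we prove a dichotomy for every fixed set of acts and every credal set. Either the pairs of attainable consequences identify the strictly optimal act whenever there is one, or every adaptive randomized procedure needs $\Omega(n^2)$ questions in the worst case, even if a certificate of constant size is promised. The standard gamble is of the second kind unless its probability is $1/2$. Second, we consider certificates of size $k$ that prove optimality with a positive margin. For a fixed problem with a rational polyhedral credal set, a new version of time elicitation then needs only $2^{O(k)}\log n$ questions. The exponential dependence is unavoidable: for every problem of the second kind with two acts and a precise probability, $\Omega(\min\{n^2,2^{\Omega(k)}\})$ questions are necessary, even for a constant margin.

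## 1. Introduction

Decision rules for partially known utilities have an attractive feature: an interview with the decision maker can end as soon as the answers single out an act. Jansen et al. (2022), henceforth JBAS, develop this idea for the preference systems of Jansen et al. (2018). Their procedures present pairs of consequences and infer the strength of each preference from a consideration time or a label. They prove that stopping early is sound, and give an example in which four well chosen questions settle the decision. Their demand (III)′, *information efficiency*, is that a procedure ask no more than the decision rule requires.

Call a set of pairs a *certificate* if its answers prove an act strictly optimal. The demand then leads to the following question: *If a few questions would settle the decision, can a procedure settle it with few questions?*

We answer it for complete and consistent preferences on $n$ consequences with a known strict ranking, and for times and labels of which only the order is meaningful. The acts and the credal set are fixed while $n$ grows. All bounds concern the worst case.

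- **(I) A dichotomy (Proposition 5).** Either the pairs of attainable consequences identify the strictly optimal act whenever there is one, or $\Omega(n^2)$ questions are necessary, even among decision makers with a certificate of constant size. For a gamble with probability $1/3$ against a sure consequence, nine pairs can be a certificate while every error-free procedure needs $n^2/100$ questions (Example 1).
- **(II) A margin does not remove the difficulty (Proposition 6).** Take a problem of the second kind with two acts and a precise probability. Suppose that $k$ pairs prove one act better by a certain constant fraction of the whole utility range. Then $\Omega(\min\{n^2,2^{\Omega(k)}\})$ questions are still necessary.
- **(III) A procedure with this dependence on $k$ (Proposition 7).** Let the credal set be a rational polytope. If $k$ pairs prove optimality with any positive margin, a deterministic version of time elicitation finds a certificate with $2^{O(k)}\log n$ questions.

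The lower bounds hold for time elicitation, for label elicitation and its hierarchical version, and for every rule that selects the next pair. They allow randomization and an error probability of $1/3$. So, measured against the smallest certificate, no procedure improves on presenting all pairs by more than a constant factor for problems of the second kind.

The closest earlier results concern sums of real numbers. Fredman (1976) showed that sorting $X+Y$ by comparing sums takes $\Theta(n^2)$ comparisons; see also Dietzfelbinger (1989). Erickson (1999) proved a quadratic bound for detecting whether some four of $n$ numbers satisfy a given linear equation, using tests on four numbers. Ailon and Chazelle (2005) extended his method, and Kane et al. (2019) showed that tests on eight numbers make both tasks nearly linear. We borrow Erickson's idea of a configuration with many nearly satisfied equations, each of which can be disturbed on its own.

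Those tasks concern all $n$ numbers. Ours concerns fixed inequalities between a few named consequences, and either outcome must have a short proof. The new work is to tie the hidden equations to these consequences so that a few pairs reveal their utilities and all other comparisons reveal nothing further about them.

The order of response times is also the information used by Echenique and Saito (2017) and Kaufmann et al. (2025). Bhatia et al. (2021) derive lower bounds for decisions from utilities that no permitted question distinguishes, whereas ours are distinguished by very few questions. Hosseini et al. (2021) and Shah and Yu (2026) use the smallest certificate as a benchmark for eliciting rankings in matching and voting. We know of no earlier bound of this kind for preference systems.

Section 2 gives a non-technical account, and Section 3 fixes the model. Section 4 contains two constructions. Section 5 applies them to decisions, presents the new procedure and discusses the assumptions. Section 6 gives two examples, and Section 7 concludes.

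## 2. Executive summary for a non-mathematical audience

A person must choose between a sure prize and a lottery. We may show her two prizes at a time, and we learn which of her preferences are stronger than others. Questions about the prizes at stake often leave the choice open. Other prizes can then help, because they act as marks on a ruler.

We show that the useful marks can be very hard to find. There are people for whom a handful of questions would settle the choice, but whose other answers give no hint of which questions these are. An interviewer must then try a fixed share of all possible questions.

The situation is better if the handful of questions would show a clear advantage for one option. The interviewer can then build a ruler by repeatedly halving the list of prizes. The effort hardly depends on the length of the list. It does grow exponentially with the size of the handful, and no method avoids this growth in general.

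## 3. Preliminaries

Let $A$ be a set of $n$ consequences and $A_{\{2\}}$ the set of its two-element subsets, called *pairs*. A *utility* is an injective function $u:A\to\mathbb R$. It is *normalized* if its minimum is $0$ and its maximum is $1$. Every utility has a normalization, obtained by a positive affine transformation. The *strength* of a pair $\{a,b\}$ is $|u(a)-u(b)|$.

A utility induces the consistent preference system $\mathcal A_u=[A,R_1,R_2]$. Its ordinal part $R_1$ consists of all $(a,b)$ with $u(a)\ge u(b)$. Its cardinal part $R_2$ orders the elements $(a,b)$ of $R_1$ by $u(a)-u(b)$. A *comparison* is a linear form
$$f(u)=u(a)-u(b)-u(c)+u(d),$$
where $a,b,c,d\in A$ need not be distinct. Two utilities induce the same system exactly if every comparison has the same sign ($-$, $0$ or $+$) at both.

**Assumption (C).** *The true preference system is $\mathcal A_u$ for some utility $u$, and its ordinal part is known in advance.*

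**Assumption (T).** *Stronger pairs have shorter consideration times, and equally strong pairs have equal times.*

Under (C), Assumption (T) is Assumption 1 of JBAS. The next definition describes the preferences that time elicitation records from a set of pairs.

**Definition 1.** *Let $E\subseteq A_{\{2\}}$. A utility $u'$ is **$E$-compatible** with $u$ if it orders the consequences, and the strengths of the pairs in $E$, exactly as $u$ does, including ties.*

In that case $u(a)-u(b)-u(c)+u(d)$ keeps its sign at $u'$ whenever $\{a,b\},\{c,d\}\in E$.

A *decision problem* consists of a finite set $\mathcal G$ of at least two acts $X:S\to A$ and a non-empty credal set $\mathcal M$ on the finite state space $S$. We write $B\subseteq A$ for the set of consequences that some act attains, and $b_*$ and $b^*$ for its worst and best elements. Put
$$g_X(u)=\inf\bigl\{\mathbb E_\pi(u\circ X)-\mathbb E_\pi(u\circ Y): Y\in\mathcal G\setminus\{X\},\ \pi\in\mathcal M\bigr\}.$$
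The act $X$ is *strictly optimal* for $u$ if $g_X(u)>0$. The function $g_X$ depends only on $u|_B$ and is $2$-Lipschitz in the maximum norm, which is the norm used throughout.

**Definition 2.** *A set $E\subseteq A_{\{2\}}$ is a **certificate** for $X$ at $u$ if $g_X(u')>0$ for every $u'$ that is $E$-compatible with $u$. It has **margin** $\varepsilon$ if $g_X(u')\ge\varepsilon$ for all such $u'$ that are normalized.*

This is the strict form of the stopping rule of JBAS for $\mathcal A|\mathcal M$-dominance. An act with a certificate is the only act that this rule chooses in the true system.

**Definition 3.** *A decision problem is **locally decidable** if no two utilities on $B$ induce the same preference system on $B$ and have different strictly optimal acts.*

For two acts and a precise probability, this holds exactly if the difference $g$ of the two expected utilities is a multiple of a comparison. Sufficiency is clear. If $g$ is not such a multiple, the hyperplane $g=0$ contains a point at which no non-zero comparison vanishes. Moving slightly to either side gives two utilities that violate Definition 3.

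The *standard gamble* with probability $p\in(0,1)$ is the choice between a sure consequence $b^\circ$ and a lottery giving $b^*$ with probability $p$ and $b_*$ otherwise. By the criterion just given, it is locally decidable only for $p=1/2$. The two acts of Example 1 in JBAS, under the uniform probability, do not form a locally decidable problem either.

A *procedure* knows the decision problem and the ordinal part. It asks questions adaptively, possibly at random, and finally names an act. For the lower bounds we allow *rank questions*. Such a question specifies a set $N\subseteq A_{\{2\}}$ and presents a pair $e\in N$. The answer $\operatorname{rk}_u(e\mid N)$ is the number of distinct strengths in $N$ that do not exceed the strength of $e$.

Rank questions cover the procedures of JBAS:

- The times $1/\operatorname{rk}_u(e\mid A_{\{2\}})$ satisfy (T).
- The labels $\min\{r,\operatorname{rk}_u(e\mid N)\}$ satisfy their Assumptions 4–7. Here $N$ is the set of strict preferences currently being labelled, diagonal pairs get label $0$, and reversed pairs get label $\mathbf n$.
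- A direct question about $R_2$ is answered by two rank questions.

We say that $T$ questions are *necessary* for a class of utilities if no procedure that always asks fewer than $T$ rank questions names the strictly optimal act with probability at least $2/3$ for every member of the class.

## 4. Hiding the cardinal part of a preference system

### 4.1 Hiding families

We look for many decision makers who answer almost every question alike.

**Definition 4.** *Let $Q$ be a finite set. Utilities $u_0$ and $u_q^\sigma$ ($q\in Q$, $\sigma\in\{+,-\}$) on $A\supseteq B$ form a **hiding family** if there are collections $\mathcal T_q$ of four-element subsets of $A\setminus B$ such that:*

*i) For $q\ne q'$, a set in $\mathcal T_q$ and a set in $\mathcal T_{q'}$ share at most one consequence.*

*ii) If a comparison has different signs at $u_0$ and $u_q^\sigma$, then it is non-zero at both, and its four consequences form a set in $\mathcal T_q$.*

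All members of a hiding family have the same ordinal part and the same ties between strengths.

**Proposition 1.** *Consider a hiding family.*

*i) If $(q,\sigma)$ is uniformly distributed, a procedure asking at most $T$ rank questions about $u_q^\sigma$ guesses $\sigma$ with probability at most $\frac12+\frac{T}{2|Q|}$.*

*ii) The family extends to a hiding family on any larger number of consequences, with all certificates and their margins preserved.*

*Proof.* i) By averaging, we may assume that the procedure is deterministic. Suppose that a pair $e$ lies in no set of $\mathcal T_q$. Then the pairs at most as strong as $e$ are the same under $u_0$ and $u_q^\sigma$, and so are the ties among them. Hence every rank question presenting $e$ has the same answer under both.

Run the procedure on $u_0$ for at most $T$ questions. By Definition 4 i), at most $T$ values of $q$ have a presented pair inside a set of $\mathcal T_q$. For every other $q$, the runs on $u_q^+$ and $u_q^-$ coincide with this run, so the guess is wrong for one of the two signs. The bound follows.

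ii) Give the $i$th new consequence the utility $u(b_*)+i\tau$ in every member $u$. A comparison involving a new consequence is an old comparison involving $b_*$, plus a multiple of $\tau$ that does not depend on the member. The old comparison has the same sign in all members. For small $\tau>0$, so does the new one. The best and worst consequences do not change, and compatible utilities restrict to compatible utilities. Thus certificates and margins are preserved. $\square$

### 4.2 Construction 1: A hidden measurement of the attainable consequences

We will place small clusters of consequences at widely separated *sites*. The sites must have many planned additive coincidences and no others.

Given $G,J,m\ge1$, take $G$ *ordinary* sites. For each $h\in\{1,\dots,J\}$, also take four *classes* of sites $(h,i,x)$, where $i\in\{1,2,3,4\}$ and $x\in I_i$, with
$$I_1=I_2=\{1,\dots,m\},\qquad I_3=\{2,\dots,2m\},\qquad I_4=\{1-m,\dots,m-1\}.$$
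Let $Q=\{1,\dots,m\}^2$. For $q=(x,y)\in Q$, the *quadruple* $(h,q)$ consists of the sites
$$(h,1,x),\quad(h,2,y),\quad(h,3,x+y),\quad(h,4,x-y).$$
Any two of these determine $(h,q)$.

**Proposition 2.** *There are integers $z(s)$, one for each site $s$ and of modulus at most $(20m^2)^{G+7J}$, with the following property. The equation $z(s_1)+z(s_2)=z(s_3)+z(s_4)$ holds exactly if $\{s_1,s_2\}=\{s_3,s_4\}$, or if one side consists of the first two sites of a quadruple and the other side of its last two.*

*Proof.* We first assign vectors, using parabolas as in the Sidon sets of Erdős and Turán (1941). Each ordinary site gets a unit vector in a coordinate of its own, called its *tag*. Each $h$ gets seven coordinates of its own, in which we put
$$\begin{aligned}(h,1,x)&\mapsto(1,1,0,0;\ 2x,0,2x^2), & (h,2,x)&\mapsto(0,0,1,1;\ 0,2x,2x^2),\\ (h,3,x)&\mapsto(1,0,1,0;\ x,x,x^2), & (h,4,x)&\mapsto(0,1,0,1;\ x,-x,x^2).\end{aligned}$$
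The first four entries are the tag. Every quadruple satisfies the equation, since $2x^2+2y^2=(x+y)^2+(x-y)^2$. Conversely, suppose that the equation holds. The tags leave two cases.

*Case 1:* One side has sites of classes $(h,1)$ and $(h,2)$, and the other has sites of classes $(h,3)$ and $(h,4)$. The fifth and sixth entries force these sites to form a quadruple.

*Case 2:* After reordering, $s_1,s_3$ have the same tag, and so do $s_2,s_4$. If $s_1=s_3$, then $s_2=s_4$. Otherwise, the vectors of $s_1=(h,i,x)$ and $s_3=(h,i,x')$ have a non-zero difference. Its support determines $h$. Its fifth and sixth entries determine $i$ and $x-x'$, and its seventh then determines $x+x'$. The vectors of $s_4$ and $s_2$ have the same difference, so $s_4=s_1$ and $s_2=s_3$.

Finally, read each vector as the digits of an integer in base $20m^2$. A signed sum of four vectors has entries of modulus at most $16m^2$. It therefore represents $0$ only if it is the zero vector. $\square$

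Each quadruple will act as a balance that compares two sums of utilities from $B$. All balances are tilted too far to show anything, except those belonging to one hidden $q$. The sums must be assembled from further consequences without exposing partial sums. For this we use additive masks, an idea familiar from private circuits (Ishai et al., 2003).

**Proposition 3.** *Let $v^+$ and $v^-$ be normalized utilities on $B$ that induce the same preference system, and let $\eta>0$. There is a constant $C$ such that for every $m\ge1$ there is a hiding family with $|Q|=m^2$, on at most $Cm$ consequences, with these properties:*

*i) The member $u_q^\sigma$ extends $v^\sigma$, and $u_0$ extends $v^+$. All values have modulus at most $(2m)^C$.*

*ii) For each $(q,\sigma)$ there is a set $E$ of at most $C$ pairs such that, whenever $u'$ is $E$-compatible with $u_q^\sigma$, the normalization of $u'|_B$ is within $\eta$ of $v^\sigma$.*

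*Proof. Step 1: The forms to be measured.* For every $b\in B$ and each $\sigma$, choose rationals $r<v^\sigma(b)<r'$ with $r'-r<\eta$. Consider the two linear forms
$$v(b)-v(b_*)-r\bigl(v(b^*)-v(b_*)\bigr),\qquad r'\bigl(v(b^*)-v(b_*)\bigr)-\bigl(v(b)-v(b_*)\bigr).$$
Clear denominators and list all these forms as $\gamma_1,\dots,\gamma_J$. For ii) it suffices to ensure that
$$\gamma_h(v^\sigma)>0\ \Longrightarrow\ \gamma_h(u'|_B)>0\qquad(h=1,\dots,J).\tag{1}$$
Each form has integer coefficients with sum zero. So, for a common $L\ge1$ and suitable $b_{\nu,l}\in B$,
$$\gamma_h(v)=\sum_{l=1}^L v(b_{2h-1,l})-\sum_{l=1}^L v(b_{2h,l}).$$
Put $H=10L$ and $K=(2J+1)H$. For $v\in\{v^+,v^-\}$, $1\le\nu\le2J$ and $0\le l\le L$, define the masked partial sums
$$w_{\nu,l}=\nu H+\sum_{i=1}^{l}\bigl(K+v(b_{\nu,i})\bigr).$$
With $(\Delta_{h,1},\Delta_{h,2},\Delta_{h,3},\Delta_{h,4})=(w_{2h-1,L},\,w_{2h,0},\,w_{2h,L},\,w_{2h-1,0})$ we have
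$$\Delta_{h,1}+\Delta_{h,2}-\Delta_{h,3}-\Delta_{h,4}=\gamma_h(v).\tag{2}$$

*Step 2: The utilities.* Apply Proposition 2 with $G=1+2JL$, and subtract a constant from $z$ so that it vanishes at the first ordinary site. Each site carries a cluster of consequences, and each consequence has an *offset*:

- The first ordinary site carries $B$, with offsets $v(b)$, and a consequence $o$ with offset $-K$.
- For each $\nu$ and each $l\ge1$, one ordinary site carries three consequences with offsets $0$, $w_{\nu,l-1}$ and $w_{\nu,l}$.
- The site $(h,i,x)$ carries a *lower* consequence with offset $0$ and an *upper* one with offset $\Delta_{h,i}$.

Each site also has a *shift*. Choose $\omega\in(0,1)$ below all positive numbers among the $\gamma_h(v^\pm)$. For $u_0$, use $v=v^+$, shift every site $(h,1,x)$ by $-4L-\omega$, and leave the other sites unshifted. For $u_q^\sigma$, use $v=v^\sigma$ and the same shifts, and in addition raise the first two sites of each quadruple $(h,q)$ by $2L$.

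A consequence at site $s$ gets the utility $\Lambda z(s)+\text{offset}+\text{shift}$. Here $\Lambda$ is a constant greater than four times the largest modulus of offset plus shift. These functions are injective. Statement i) and the bound on the number of consequences hold for large $C$.

*Step 3: The family is hiding.* Call the difference of two utilities in one cluster an *inner difference*. Each inner difference has one of the following forms, and lies within $L$ of $H$ times its *level*.

| Inner difference | Level |
|---|---|
| $0$ or $v(b)-v(b')$ | $0$ |
| $\pm(K+v(b))$ | $\pm(2J+1)$ |
| $\pm w_{\nu,l}$ | $\pm(\nu+l(2J+1))$ |

The level determines the row, and in the last row it determines $(\nu,l)$. Let $f$ be a comparison. By Proposition 2 there are three cases.

*Case 1:* The terms $\Lambda z(s)$ do not cancel. They then determine the sign of $f$.

*Case 2:* $f$ is the difference of two inner differences. If their levels differ, the levels determine the sign, since $H>2L$. If the levels agree, $f$ is zero or equals a comparison on $B$ evaluated at $v$. Its sign is then the same for $v^+$ and $v^-$.

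*Case 3:* The sites form a quadruple $(h,q')$, and
$$\pm f=\beta+\chi_1\Delta_{h,1}+\chi_2\Delta_{h,2}-\chi_3\Delta_{h,3}-\chi_4\Delta_{h,4},\qquad\chi_i\in\{0,1\}.$$
The total shift $\beta$ equals $-\omega$ for the two members $u_{q'}^\pm$. For all other members it is $-2L-\omega$ or $-4L-\omega$.

The levels $\lambda_i$ of the $\Delta_{h,i}$ are distinct positive integers with $\lambda_1+\lambda_2=\lambda_3+\lambda_4$. If the $\chi_i$ are not all equal, it follows that $\chi_1\lambda_1+\chi_2\lambda_2-\chi_3\lambda_3-\chi_4\lambda_4\ne0$. This integer determines the sign, because the remaining terms have total modulus at most $6L+1<H$.

By (2), the two remaining comparisons are
$$f^{\rm low}_{h,q'}=\beta,\qquad f^{\rm up}_{h,q'}=\beta+\gamma_h(v).$$
The first is always negative. Since $|\gamma_h(v)|\le L$, the second is negative for all members other than $u_{q'}^\pm$. For these two it equals $\gamma_h(v^\pm)-\omega\ne0$.

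Definition 4 therefore holds if $\mathcal T_q$ contains, for each $h$, the set of the four upper consequences of the quadruple $(h,q)$.

*Step 4: The set $E$.* Let $E$ consist of all pairs of consequences located at ordinary sites or at sites of the quadruples $(1,q),\dots,(J,q)$. Its size does not depend on $m$.

Let $u'$ be $E$-compatible with $u_q^\sigma$. Ties are preserved, so the inner differences of the form $w_{\nu,l}$ at these sites have a common value $w'_{\nu,l}$ under $u'$. For the same reason, the three-element clusters give
$$w'_{\nu,l}-w'_{\nu,l-1}=u'(b_{\nu,l})-u'(o).$$
Sum over $l$ for $\nu=2h-1$ and for $\nu=2h$, and subtract. This yields
$$f^{\rm up}_{h,q}(u')-f^{\rm low}_{h,q}(u')=\gamma_h(u'|_B).$$
If $\gamma_h(v^\sigma)>0$, then $f^{\rm up}_{h,q}>0>f^{\rm low}_{h,q}$ holds at $u_q^\sigma$, and hence at $u'$. This proves (1). $\square$

### 4.3 Construction 2: Moving the measurement between the attainable consequences

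In Construction 1, the set $B$ occupies a tiny part of the utility range, so a wrong decision costs little on the normalized scale. We now shrink the whole family until it fits between $b_*$ and $b^*$, and link it to a full-size $B$ by repeated halving. Plain halving could give the utilities away, since the intermediate copies of $B$ could be measured against the shrunken family. We prevent this with masks that shrink more slowly than the quantities they cover.

**Proposition 4.** *For every normalized utility $v_0$ on $B$ there are $\rho>0$ and $C$ with the following property. Consider a hiding family on $A'\supseteq B$ whose values have modulus at most $R$, where $R\ge2$. Suppose that the restrictions of its members to $B$ are normalized and within $\rho$ of $v_0$.*

*Then there is a set $A$ consisting of $B$, a disjoint copy $\{\hat a:a\in A'\}$ of $A'$, and at most $C\log R$ further consequences. For each member $u$ there is a utility $U$ on $A$, such that:*

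*i) The utilities $U$ are normalized and form a hiding family with the same $Q$.*

*ii) $U|_B=u|_B$, and $a\mapsto U(\hat a)$ is a positive affine transformation of $u$.*

*iii) There is a set $E'$ of at most $C\log R$ pairs such that, whenever $U'$ is $E'$-compatible with $U$, the function $b\mapsto U'(\hat b)$ on $B$ is a positive affine transformation of $U'|_B$.*

*Proof. Step 1: The utilities.* Choose parameters
$$\theta\in(0.7,0.8),\quad\mu\in(0.2,0.25),\quad\zeta\in(0.49,0.51),\quad\xi,\ \xi_b\in(0,0.01)\ \ (b\in B)$$
that are algebraically independent over the countable field generated by the values of $v_0$. The depth $\ell\ge1$ will be fixed in Step 3. For a member $u$, put
$$W_j(b)=2^{-j}u(b)-\mu\theta^j\qquad(b\in B).$$
Note that $2W_{j+1}(b)-W_j(b)$ does not depend on $b$. The set $A$ consists of the following clusters, each of which has a *stage*:

- The *initial* cluster has stage $0$. It contains $B$, with $U(b)=u(b)$, and a consequence $o$ with $U(o)=\mu$.
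- For $b\in B$ and $0\le j<\ell$, the *middle* cluster $(b,j)$ has stage $j$. It contains four consequences $p_1,\dots,p_4$. Their utilities are $\zeta+\xi_b\theta^j$ plus, respectively,
$$-W_{j+1}(b),\qquad0,\qquad W_{j+1}(b),\qquad W_j(b)-W_{j+1}(b).$$
- The *final* cluster has stage $\ell$. It contains the copies, with $U(\hat a)=\zeta+\xi\theta^\ell+2^{-\ell}u(a)$, and a consequence $o'$ with $U(o')=\zeta+\xi\theta^\ell+\mu\theta^\ell$.

Each value is the sum of a *mask* and a *signal*. The mask is an integer polynomial in the parameters without constant term, and the signal is the part involving $u$. Two distinct consequences have the same mask only if both lie in $B$ or both are copies. Masks of signed sums are defined by linearity.

Let $\bar U$ be the function obtained by using $v_0$ in place of $u|_B$ in the initial and middle clusters, and setting the signals of the final cluster to zero. It does not depend on the member. In a comparison $f$, cancel equal terms of opposite sign. If any terms remain, let $j(f)$ be their least stage.

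*Step 2: A separation bound.* We claim that there is $\kappa>0$, independent of $\ell$ and $A'$, such that
$$|f(\bar U)|\ge\kappa\,\theta^{j(f)}\quad\text{for every comparison }f\text{ with non-zero mask}.\tag{3}$$
Otherwise there is a sequence of such comparisons $f_i$, for possibly varying $\ell$ and $A'$, with $\theta^{-j(f_i)}f_i(\bar U)\to0$.

The mask and the $\bar U$-value of a consequence depend only on its stage and on one of finitely many *types*. The types are the elements of the initial cluster, the pairs consisting of some $b$ and one of $p_1,\dots,p_4$, the type "copy", and $o'$. Pass to a subsequence along which the number, signs and types of the remaining terms are constant. We may also assume that $j(f_i)$ is constant or tends to infinity, and that the same holds for the excess of each term's stage over $j(f_i)$.

Call a term *leading* if its excess is constant, and *late* otherwise. There is at least one leading term. A late term has the value $\zeta+o(\theta^{j(f_i)})$. Let $F_i$ be the expression obtained from $f_i(\bar U)$ by replacing the value of each late term by $\zeta$. Then $\theta^{-j(f_i)}F_i\to0$. We show that the mask of $F_i$ is the zero polynomial.

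*Case 1:* $j(f_i)$ is constant. Then $F_i$ is constant, so $F_i=0$. Its signal lies in the field generated by $v_0$. By algebraic independence, its mask vanishes.

*Case 2:* $j(f_i)\to\infty$. Then no term is initial, so the occurrences of $\zeta$ cancel. The signals are $O(2^{-j(f_i)})=o(\theta^{j(f_i)})$. The mask is $\theta^{j(f_i)}$ times a fixed polynomial. This polynomial must have the value zero, and so it vanishes.

The mask of $f_i$ is non-zero, so there is a late term. The final cluster has the largest stage, so it contains no leading term. The coefficient of $\xi_b\theta^j$ now shows that the signs of the leading terms in each middle cluster sum to zero. The coefficient of $\zeta$ shows the same for the late terms. As all signs sum to zero, the same holds for the initial terms.

There are thus exactly two late and two leading terms. The leading terms are distinct consequences of one non-final cluster, with opposite signs and equal masks. They must be two elements $b\ne b'$ of $B$. But then $j(f_i)=0$ and $F_i=\pm(v_0(b)-v_0(b'))\ne0$, contradicting Case 1. This proves (3).

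*Step 3: The family is hiding.* Let $\delta$ be the smallest strength of a pair under $v_0$, and put $\rho=\frac15\min\{1,\kappa,\delta\}$. Let $\ell$ be least with $2^{-\ell}R\le\rho\theta^\ell$. Since $2\theta>1.4$, we have $\ell=O(\log R)$.

At a consequence of stage $j$, every $U$ differs from $\bar U$ by at most $\rho\theta^j$. By (3), a comparison with non-zero mask has the same non-zero sign at all $U$.

Now let $f$ have mask zero. The coefficients of $\xi_b\theta^j$ and $\xi\theta^\ell$ show that the signs of its terms sum to zero in every non-initial cluster, and hence in every cluster. So $f$ is the difference of two inner differences with a common mask. This mask is $-\mu P(\theta)$ for an integer polynomial $P$.

*Case 1:* $P\ne0$. By Step 1, an inner difference with this mask has the signal $P(1/2)\,u(a)$, for some $a\in A'$ that does not depend on the member. Hence $f(U)=P(1/2)\,(u(a)-u(a'))$. Its sign is the same for all members, since they share their ordinal part.

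*Case 2:* $P=0$. Each of the two inner differences is $0$, or $u(b)-u(b')$ with $b\ne b'$ in the initial cluster, or a difference $2^{-\ell}(u(a)-u(a'))$ of copies. If one is of the second kind and the other of the third, the former determines the sign, as $\delta-2\rho>2\rho$. Otherwise $f(U)$ is a positive multiple of a comparison on $A'$ evaluated at $u$. Its sign can then change only if $f$ is the copy of a comparison whose sign changes in the given family.

Thus Definition 4 holds with the copies of the sets in $\mathcal T_q$. Each $U$ is injective: consequences with different masks are separated as shown above, and those with equal masks are separated by $u$. The four numbers displayed for a middle cluster lie in $[-0.25,0.46]$, and $2^{-\ell}R\le1/5$. Hence all values outside $B$ lie in $(0,1)$. This proves i), and ii) holds by construction.

*Step 4: The set $E'$.* Take all pairs inside the initial cluster and inside each middle cluster, together with the pairs $\{\hat b,o'\}$ for $b\in B$. For a compatible $U'$, put $W'_0(b)=U'(b)-U'(o)$. Put $W'_{j+1}(b)=U'(p_2)-U'(p_1)$ in the cluster $(b,j)$. Since ties are preserved, in that cluster
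$$U'(p_3)-U'(p_2)=W'_{j+1}(b),\qquad U'(p_4)-U'(p_1)=W'_j(b).$$
Hence $U'(p_3)-U'(p_4)=2W'_{j+1}(b)-W'_j(b)$. Again by the ties, this number does not depend on $b$, and $U'(\hat b)-U'(o')=W'_\ell(b)$. Induction on $j$ shows that $U'(\hat b)-2^{-\ell}U'(b)$ does not depend on $b$, which is iii). $\square$

## 5. Applying the constructions to decision making under uncertainty

### 5.1 A dichotomy for certificates of constant size

Construction 1 turns any ambiguity left by the pairs inside $B$ into a search among quadratically many pairs.

**Proposition 5.** *Fix a decision problem and assume (C).*

*i) If the problem is locally decidable, then under (T) the $\binom{|B|}2$ pairs inside $B$ identify the strictly optimal act whenever there is one.*

*ii) Otherwise there is a constant $C$ such that, for every $n\ge C$, $n^2/C$ questions are necessary for the utilities on $n$ consequences that have a certificate of at most $C$ pairs.*

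*Proof.* i) These pairs reveal the preference system on $B$, so the claim follows from Definition 3.

ii) Take normalized utilities $v^\pm$ on $B$ that induce the same system and have different strictly optimal acts $X^\pm$. Apply Proposition 3 with $\eta<\frac12\min_\sigma g_{X^\sigma}(v^\sigma)$, and call its constant $C_0$. By the Lipschitz property, its set $E$ is a certificate for $X^\sigma$ at $u_q^\sigma$.

Take $m=\lfloor n/C_0\rfloor$ and extend the family to $n$ consequences by Proposition 1 ii). Naming the optimal act reveals $\sigma$. By Proposition 1 i), doing so with probability $2/3$ requires $m^2/3$ questions. $\square$

Presenting all $\binom n2$ pairs in time elicitation finds any act that has a certificate. The order $n^2$ in ii) is therefore exact.

### 5.2 Certificates with a margin

Construction 2 gives hard instances in which the two acts differ by a constant fraction of the utility range.

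**Proposition 6.** *Fix a problem with two acts and a precise probability that is not locally decidable, and assume (C). There are constants $\varepsilon>0$ and $C$ such that, for all $n,k\ge C$,*
$$\tfrac1C\min\{n^2,\,2^{k/C}\}$$
*questions are necessary for the utilities on $n$ consequences that have a certificate of at most $k$ pairs with margin $\varepsilon$. This remains true if the best and worst consequences are required to lie in $B$.*

*Proof.* Join two normalized utilities violating Definition 3 by a segment. All its points are normalized utilities inducing the same system. Let $v_0$ be the point at which the two acts have equal expected utility, and take $\rho$ from Proposition 4. Choose $v^+$ and $v^-$ on the segment, on opposite sides of $v_0$ and within $\rho$ of it. Let $X^\pm$ be their strictly optimal acts, and put $\varepsilon=\frac12\min_\sigma g_{X^\sigma}(v^\sigma)$.

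Apply Proposition 3 with $\eta=\varepsilon/2$, and then apply Proposition 4. Let $U'$ be normalized and compatible with $U_q^\sigma$ for the union of $E'$ and the copy of $E$. Its extreme values are attained in $B$, so $U'|_B$ is normalized. By Proposition 4 iii), $U'|_B$ is the normalization of $b\mapsto U'(\hat b)$. By Propositions 4 ii) and 3 ii), this is within $\eta$ of $v^\sigma$. Hence $g_{X^\sigma}(U')\ge2\varepsilon-2\eta=\varepsilon$.

For some constant $C_1$, we have used at most $C_1m$ consequences and certificates of at most $C_1\log_2(2m)$ pairs. Take $m=\lfloor\min\{n/C_1,\,2^{k/C_1-1}\}\rfloor$. By Proposition 1, $m^2/3$ questions are necessary. $\square$

In particular, certificates of size $O(\log n)$ with constant margin already allow a quadratic lower bound. In these instances the wrong act loses at least $2\varepsilon$ of the utility range. The bound thus also applies to procedures that only seek an $\varepsilon$-optimal act.

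### 5.3 Eliciting optimal decisions by halving

We now show that a positive margin makes an exponential number of questions sufficient. Number the consequences $a_1,\dots,a_n$ from worst to best, and write $u_i=u(a_i)$. The procedure maintains a partition of the indices into intervals, called *blocks*. It needs to know neither the size nor the margin of a certificate, and it never presents a pair twice.

> **Algorithm 1: Time elicitation by halving**
>
> Start with the single block $[1,n]$ and repeat the following round.
>
> 1. In every block $[i,i']$ with $i<i'$, use binary search to find the largest $l\in[i,i']$ with $u_l-u_i\le u_{i'}-u_l$. An interior index $x$ is tested by presenting $\{a_i,a_x\}$ and $\{a_x,a_{i'}\}$. Replace the block by $[i,l]$ and $[l+1,i']$.
> 2. Present all pairs of consequences that are endpoints of current blocks.
> 3. If the pairs presented so far are a certificate for an act, return it. Otherwise, if all blocks are singletons, report that no certificate exists.

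**Proposition 7.** *Assume (C) and (T). Suppose that $X$ has a certificate of $k$ pairs with margin $\varepsilon>0$, and put $\Gamma=3^{2k+|B|+2}$.*

*i) Algorithm 1 returns $X$, with a certificate, after presenting*
$$O\bigl((\Gamma/\varepsilon)^2+(\Gamma/\varepsilon)\log n\bigr)$$
*pairs. The implied constant is absolute.*

*ii) If $\mathcal M$ is a polytope whose extreme points are rational with common denominator $D$, the same bound holds with $D\Gamma^2$ in place of $\Gamma/\varepsilon$.*

*Proof.* Normalize $u$. After round $j$ there are at most $2^j$ blocks. Endpoints remain endpoints, so the number of pairs presented by then is at most
$$2^{j+1}\lceil\log_2n\rceil+2\cdot4^j.\tag{4}$$

*Step 1: All comparisons are known approximately.* Let $u'$ be normalized and compatible with $u$ for the pairs presented in the first $j$ rounds. At each split we have
$$u'_l-u'_i\le u'_{i'}-u'_l,\qquad u'_{l+1}-u'_i>u'_{i'}-u'_{l+1},$$
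since each inequality was tested or follows from the ranking. So each new block has at most half the $u'$-width of its parent, and every block after round $j$ has width at most $2^{-j}$.

Let $f$ be a comparison with $f(u)\ge0$. Move its two positive terms to the upper endpoints of their blocks, and its two negative terms to the lower endpoints. The resulting comparison is non-negative at $u$. It involves only endpoints, so it is also non-negative at $u'$. Therefore
$$f(u)\ge0\ \Longrightarrow\ f(u')\ge-4\cdot2^{-j}.\tag{5}$$

*Step 2: Short certificates tolerate small errors.* This is a standard sensitivity argument for linear programs (cf. Hoffman, 1952; Cook et al., 1986). Let $V$ consist of $B$, $a_1$, $a_n$ and the consequences in the given certificate $E$. Then $3^{|V|}\le\Gamma$. For $\eta\ge0$, let $P_\eta$ be the polytope of weakly increasing $y:V\to\mathbb R$ with $y(a_1)=0$, $y(a_n)=1$ and
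$$f(y)\ge-\eta\quad\text{for every comparison }f\text{ on }V\text{ with }f(u)\ge0.$$
Fix $Y\ne X$ and $\pi\in\mathcal M$. Put $g(y)=\mathbb E_\pi(y\circ X)-\mathbb E_\pi(y\circ Y)$ and $\varphi(\eta)=\min_{P_\eta}g$. The function $\varphi$ is convex.

For $y\in P_0$ and $0<\lambda\le1$, the function $(1-\lambda)y+\lambda u|_V$ gives every comparison on $V$ the same sign as $u$ does. It thus extends to a normalized $E$-compatible utility on $A$. Letting $\lambda\to0$ gives $\varphi(0)\ge\varepsilon$.

Along some sequence $\eta\downarrow0$, the minimum is attained at a vertex given by one fixed non-singular system $My=e+\eta e'$ of $|V|$ tight constraints. The matrix $M$ is integral, its rows have squared Euclidean length at most $8$, and $e,e'$ have entries in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the entries of $M^{-1}e'$ have modulus at most $3^{|V|}\le\Gamma$. The limit $M^{-1}e$ lies in $P_0$. Hence
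$$\varphi(\eta)\ge\varphi(0)-2\Gamma\eta\tag{6}$$
along the sequence. By convexity, (6) holds for all $\eta\ge0$.

*Step 3: Conclusion.* Let $j$ be least with $2^j\ge16\Gamma/\varepsilon$. By (5) and (6), every $u'$ as in Step 1 satisfies $g(u')\ge\varepsilon-8\Gamma2^{-j}\ge\varepsilon/2$, for all $Y$ and $\pi$. So the algorithm stops by round $j$. It returns $X$, as no other act can have a certificate. Now (4) gives i).

For ii), let $\pi$ be an extreme point. The coordinates of a vertex of $P_0$ have a common denominator $|\det M|\le\Gamma$. The positive number $\varphi(0)$ is thus at least $1/(D\Gamma)$. This bound passes to convex combinations of extreme points, so Step 3 applies with $1/(D\Gamma)$ in place of $\varepsilon$. $\square$

Propositions 6 and 7 together give the following statement.

**Corollary 1.** *Fix a problem with two acts and a precise rational probability that is not locally decidable. Consider the decision makers on $n$ consequences who satisfy (C) and (T) and have a certificate of at most $k$ pairs with positive margin. Let $T(n,k)$ be the least number of questions with which time elicitation can name the optimal act, with probability at least $2/3$, for each of them. There is a constant $C$ such that for all $n,k\ge C$,*
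$$\tfrac1C\min\{n^2,2^{k/C}\}\ \le\ T(n,k)\ \le\ \min\{n^2,\,2^{Ck}\log n\}.\qquad\square$$

### 5.4 Discussion of the assumptions

Assumption (C) strengthens the lower bounds, since a procedure for general preference systems must also handle complete ones. For Proposition 7 it is a real restriction. If the strict ranking is unknown, sorting it first costs $O(n\log n)$ further questions.

The lower bounds hold for a distribution of decision makers that the procedure may know in advance. So the statistically guided selection of pairs proposed by JBAS cannot avoid them, however many earlier decision makers from this population have been observed. The population is specially constructed, and we make no claim about typical ones.

The lower bounds do need times to be merely ordinal. Under (C) and Assumptions 1 and 2 of JBAS, reciprocal times are the differences of a utility that induces the true system. Then $|B|-1$ questions identify any act that has a certificate. For problems that are not locally decidable, their additivity assumption thus makes the difference between a constant and a quadratic number of questions.

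Finally, our certificates use exact ties between strengths. For Proposition 5 this is inessential. In Construction 1, for odd $\nu$, reduce the offsets $w_{\nu,l-1}$ and $w_{\nu,l}$ in the cluster $(\nu,l)$ by $(2l-1)\tau$ and $2l\tau$, and reduce the offset $w_{\nu,L}$ of upper consequences by $(2L+1)\tau$. For even $\nu$, increase them by these amounts. The change is the same in all members, so the family remains hiding for small $\tau>0$. The equalities in Step 4 become strict inequalities, which give $f^{\rm up}_{h,q}(u')-f^{\rm low}_{h,q}(u')<\gamma_h(u'|_B)$. This still implies (1).

## 6. Two stylized examples

The first example gives explicit constants for Proposition 5. The second shows that the dependence on $n$ in Proposition 7 cannot be dropped. In both, $u(b_*)=0$, $u(b^*)=1$ and $\alpha=u(b^\circ)$.

**Example 1.** Take the standard gamble with $p=1/3$, and let $\alpha=\frac13\pm\frac1{60}$. Both values induce the same system on $B$. The sure consequence is optimal for the sign $+$, and the lottery for the sign $-$.

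Use the sites of Proposition 2 with $G=J=1$, placed far apart as before. The ordinary site carries $B$. Sites of classes 1 and 2 carry two consequences at distance $\alpha$, and sites of class 3 carry two at distance $1-\alpha$. Sites of class 4 carry one consequence, which counts as both lower and upper. This gives $n=10m$ consequences.

Shift class 1 by $-9/40$. The member $u_0$ uses the larger $\alpha$ and no further shifts. For $u_q^+$, raise the first two sites of the quadruple $q$ by $4/40$ each. For $u_q^-$, raise them by $5/40$ each.

Comparisons of two inner differences are comparisons on $B$. In a quadruple, mixed choices of lower and upper consequences give $\alpha$, $2\alpha$, $\alpha-1$ or $2\alpha-1$, plus the shift. These four numbers have modulus at least $12/40$, so the shift never changes their signs. The values of $40\,(f^{\rm low},f^{\rm up})$ are as follows.

| Raised sites in the quadruple | none | one | two |
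|---|---|---|---|
| Sign $+$ | $(-9,-7)$ | $(-5,-3)$ | $(-1,1)$ |
| Sign $-$ | $(-9,-11)$ | $(-4,-6)$ | $(1,-1)$ |

Signs change only in the hidden quadruple, so the family is hiding.

Now take nine pairs: $\{b_*,b^\circ\}$, $\{b^\circ,b^*\}$, the three two-element clusters of the hidden quadruple, and two pairs for each of its comparisons $f^{\rm low}$ and $f^{\rm up}$. Every compatible $u'$ satisfies
$$f^{\rm up}(u')-f^{\rm low}(u')=3u'(b^\circ)-2u'(b_*)-u'(b^*).$$
The right side is three times the advantage of the sure consequence, and the last column of the table determines its sign. So these nine pairs are a certificate. Yet by Proposition 1, any procedure asking $T$ questions succeeds with probability at most $\frac12+50T/n^2$ on a uniformly drawn $u_q^\sigma$.

**Example 2.** Take the standard gamble with $p=3/10$ and the ranking $b_*,b^\circ,c_1,\dots,c_{n-3},b^*$, from worst to best. Draw an index $I$ and a sign uniformly. According to the sign, let $(\alpha,u(c_I))$ be $(0.34,0.67)$ or $(0.24,0.49)$. For a small $\tau>0$, put $u(c_i)=\alpha+i\tau$ if $i<I$, and $u(c_i)=1-(n-i)\tau$ if $i>I$.

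The pair $\{b_*,b^\circ\}$ and the three pairs joining $c_I$ to $B$ prove $\alpha>1/3$ in the first case and $\alpha<1/4$ in the second. They are a certificate with margin $1/30$.

Consider all values that consequences other than $c_I$ can take. Their differences are ordered in the same way for both signs. We may therefore fix times for these differences once, and interpolate the times of pairs containing $c_I$ so that (T) holds.

Until $c_I$ is presented, an answer depends only on the sides of $c_I$ on which the two presented consequences lie. It thus has at most four possible values. A deterministic procedure with $T$ questions reaches $c_I$ for at most $2(1+4+\dots+4^{T-1})<4^T$ values of $I$. For all other $I$, its output does not depend on the sign. By averaging, success probability $2/3$ requires $4^T\ge(n-3)/3$ for randomized procedures too. So time elicitation can need $\Omega(\log n)$ questions even for a certificate of four pairs with constant margin.

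## 7. Summary and outlook

We compared the number of questions an elicitation procedure must ask with the number that would have sufficed, for complete preferences and ordinal information on strength. Unless the problem is locally decidable, certificates of constant size still leave a quadratic worst case. A positive margin changes this. For fixed rational problems, halving then needs $2^{O(k)}\log n$ questions, and the standard gamble already shows that the exponential dependence on $k$ is necessary.

Three questions remain open:

- *The exact rate:* The bounds in Corollary 1 have different bases. We also do not know whether the logarithm must multiply the exponential term or can be added to it.
- *The dependence on the margin:* For fixed $k$, the bound in Proposition 7 i) is quadratic in $1/\varepsilon$. Presenting only some pairs of endpoints might reduce this.
- *Incomplete preferences:* Algorithm 1 relies on binary search in a known ranking. It would be useful to know whether a similar guarantee holds for ordinal parts of bounded width.
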